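# On Mirror Cycles and Spectral Clustering in Algebraic Multigrid Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-level cycles with ideal restriction and prolongation for nonsingular complex matrices in $2\times2$ block form. Lucero Lorca, McCoid and Outrata found block Jacobi weights for which the error propagation operator $E$ has spectrum $\{0,(2m+1)^{-2}\}$, provided the Schur complement pencil is diagonalizable. We prove a stronger, linear identity $E+E^{\#}=\rho I$, in which $E^{\#}$ is a second coarse correction with mirrored smoothing. Assuming only nonsingular diagonal blocks, we determine all block Jacobi weights for which it holds for every matrix. They include cycles with $E^2=0$ and, after rescaling one block of the smoother, symmetric cycles with any $\rho\in(0,(2m+1)^{-2}]$. With one pre- and one post-smoothing, triangular solves can replace the inverse of the coarse diagonal block, which may then be singular. In exact arithmetic, the identity yields a direct multilevel method that enters each level once, with $2^j$ right-hand sides on level $j$. No scheme of bounded length built from block Jacobi smoothing and ideal transfers is direct for all matrices with fewer.

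## 1. Introduction

Block Gaussian elimination can be read as a multigrid cycle. Its transfer operators are the ideal ones, its coarse matrix is the Schur complement, and its smoother is singular because it relaxes only the fine unknowns (Ries, Trottenberg and Winter, 1983; MacLachlan, Manteuffel and McCormick, 2006). Most cycles in use relax all unknowns. It is therefore natural to look for exact methods with a regular, i.e., nonsingular, smoother.

Lucero Lorca, McCoid and Outrata (2025), referred to as LMO below, obtained such a method with block Jacobi smoothing. Under a diagonalizability assumption, their choice of $m$ pre- and $m$ post-smoothing weights gives the error propagation operator $E$ the two eigenvalues $0$ and $(2m+1)^{-2}$. Two Krylov steps per level then produce a direct K-cycle.

The construction has two costs. The smoother inverts the coarse diagonal block $D$, which is as large as the coarse problem. In addition, the second cycle on each level must wait for the first, so that $\ell$ coarsenings lead to $2^\ell$ consecutive solves on the coarsest level. LMO also ask whether a direct two-level V-cycle with a regular smoother always exists.

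The aim of this paper is to strengthen their theorem and to determine how far these costs can be reduced. We replace their quadratic relation $E^2=\rho E$ by the linear relation $E+E^{\#}=\rho I$. The operator $E^{\#}$ is a coarse correction that can be computed independently of the cycle. All results concern exact arithmetic.

- For block Jacobi smoothing with nonsingular diagonal blocks, we find all weights that cluster the spectrum for every matrix. Diagonalizability is not assumed, and the numbers of pre- and post-smoothings may differ. The smoother of LMO admits weights with $E^2=0$. After one of its blocks is rescaled, symmetric cycles attain every $\rho\in(0,(2m+1)^{-2}]$ (Theorem 1).
- With one pre- and one post-smoothing, $D$ need not be inverted and may be singular. Two triangular solves suffice, and $\rho$ can be any number other than $0$ and $1$ (Theorem 2).
- In both settings, if $\rho\ne1$, the two coarse problems can be solved simultaneously. The resulting direct method passes once down and once up the hierarchy, with $2^j$ right-hand sides on level $j$ (Proposition 2).
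- For block Jacobi smoothing with ideal transfers, the number $2^j$ is optimal in the worst case among schemes of bounded length, including Krylov-accelerated ones (Theorem 3).

We also answer the question of LMO by an elementary rank criterion (Proposition 6). Block Gauss–Seidel smoothing always admits a direct two-level V-cycle. Block Jacobi smoothing with a bounded number of steps does not, whatever the transfer operators.

The diagonalizability assumption alone could be removed from the theorem of LMO by a density argument. The other improvements need a different analysis. We represent the block Jacobi cycle by a $2\times2$ polynomial matrix, and $E^{\#}$ then corresponds to its adjugate.

Section 2 fixes notation and states the result of LMO. Section 3 defines the clustered methods, and Section 4 builds the direct method from them. Section 5 analyzes $E$, and Section 6 proves the clustering theorems. Section 7 gives lower bounds on the cost of a direct cycle, and Section 8 concludes.

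### 1.1. Existing methods

For the one-dimensional Poisson problem, the two-grid eigenvalues $0$ and $1/9$ produced by the Jacobi weight $2/3$ appear in Strang (2007). For the same problem, Kaya (2021) found that the weights $1$ and $1/2$ make all two-grid eigenvalues vanish. The smoothing polynomial of LMO is a Chebyshev polynomial of the fourth kind, a family studied as smoothers by Lottes (2023). Block preconditioners with minimal polynomials of low degree go back to Murphy, Golub and Wathen (2000) and Ipsen (2001). The K-cycle is analyzed by Notay and Vassilevski (2008).

Several of our tools have earlier sources:

- Navarrete Michelini (2010) constructed direct multigrid solvers from mirror filters, by analogy with perfect reconstruction filter banks. The idea of pairing one channel with its mirror image comes from that work. It assumes an aliasing pattern of the eigenvectors and poses one coarse problem on each color. Here both problems have the same matrix, and nothing is assumed about eigenvectors.
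- Simultaneous coarse problems occur in the method of Frederickson and McBryan (1988).
- The reduction to order two is in the spirit of the theory of two-cyclic matrices (Young, 1971) and of two projections (Halmos, 1969).
- The splitting of $D$ is that of the alternating triangular method (Samarskii and Nikolaev, 1989).
- Optimal transfer operators for a diagonalizable smoothing iteration are studied by Ali et al. (2025) and Krzysik, Southworth and Wimmer (2025). In that case, their eigenvector construction gives the sufficiency part of Proposition 6.

## 2. Background

Throughout,

$$
L=\begin{bmatrix}A&B\\ C&D\end{bmatrix}\in\mathbb C^{N\times N},\qquad D\in\mathbb C^{n\times n},\qquad 1\le n<N,
$$

and both $L$ and $A$ are nonsingular. We abbreviate Hermitian positive definite by HPD. Except in Section 7.1, we use the ideal operators

$$
P=\begin{bmatrix}-A^{-1}B\\ I\end{bmatrix},\qquad R=\begin{bmatrix}-CA^{-1}&I\end{bmatrix},\qquad M_0=RLP=D-CA^{-1}B .
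$$

The matrix $M_0$ is nonsingular, and $RL=[\,0\;\;M_0\,]$. With $X:=A^{-1}B$ and $F:=\operatorname{diag}(A^{-1},0)$, the coarse correction is described by the complementary projections

$$
Q:=PM_0^{-1}RL=\begin{bmatrix}0&-X\\0&I\end{bmatrix},\qquad
E^{(c)}:=I-Q=\begin{bmatrix}I&X\\0&0\end{bmatrix}=FL, \tag{1}
$$

of ranks $n$ and $N-n$.

Algorithm 1 is the two-level cycle. Its weights $\alpha_i,\beta_i$ are nonzero complex numbers. We allow $\nu_1,\nu_2\ge0$ and assume $\nu:=\nu_1+\nu_2\ge1$.

> **Algorithm 1.** TwoLevelCycle($\mathbf v$)
>
> 1. $\mathbf x\leftarrow\mathbf 0$
> 2. for $i=1,\dots,\nu_1$: $\ \mathbf x\leftarrow\mathbf x+\alpha_iS_{\rm pre}^{-1}(\mathbf v-L\mathbf x)$
> 3. $\mathbf x\leftarrow\mathbf x+PM_0^{-1}R(\mathbf v-L\mathbf x)$
> 4. for $i=1,\dots,\nu_2$: $\ \mathbf x\leftarrow\mathbf x+\beta_iS_{\rm post}^{-1}(\mathbf v-L\mathbf x)$
> 5. return $\mathbf x$

We write its output as $M^{-1}\mathbf v$. With

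$$
p(g):=\prod_{i=1}^{\nu_1}(1-\alpha_ig),\qquad q(g):=\prod_{i=1}^{\nu_2}(1-\beta_ig),
$$

the error propagation operator is

$$
E=I-M^{-1}L=J_{\rm post}E^{(c)}J_{\rm pre},\qquad J_{\rm pre}:=p(S_{\rm pre}^{-1}L),\quad J_{\rm post}:=q(S_{\rm post}^{-1}L). \tag{2}
$$

We call the weights *symmetric* if $p=q$.

A *hierarchy* consists of matrices $L_0=L,L_1,\dots,L_\ell$, where each $L_j$ with $j<\ell$ is partitioned as above and $L_{j+1}$ is its Schur complement. On level $j$, the symbol $E$ always refers to the two-level operator (2) for $L_j$.

Theorem 1 of LMO reads as follows. Let $D$ be nonsingular, let $S_{\rm pre}=S_{\rm post}=\operatorname{diag}(A,D)$ and $\nu_1=\nu_2=m$, and let

$$
\alpha_i=\beta_i=\Big(1-\cos\frac{2\pi i}{2m+1}\Big)^{-1}. \tag{3}
$$

If $T:=A^{-1}BD^{-1}C$ is diagonalizable, then $E$ is diagonalizable with spectrum $\{0,(2m+1)^{-2}\}$. If these assumptions hold on all levels, the K-cycle is direct. Our proofs do not use this result.

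## 3. New clustered methods

We consider two families of regular, block diagonal smoothers. To each cycle we attach a *mirror operator* of the form

$$
E^{\#}=H_{\rm post}\,Q\,H_{\rm pre}. \tag{4}
$$

**The block Jacobi cycle.** Assume that $D$ is nonsingular, fix $\kappa>0$, and take

$$
S_{\rm pre}^{-1}=S_{\rm post}^{-1}=S^{-1}:=\operatorname{diag}(A^{-1},\kappa D^{-1}). \tag{5}
$$

The smoother of LMO is the case $\kappa=1$. We set

$$
G:=S^{-1}L,\qquad G^{\#}:=(1+\kappa)I-G,\qquad H_{\rm pre}:=q(G^{\#}),\qquad H_{\rm post}:=p(G^{\#}).
$$

Two choices of weights will be singled out. For the first, put $w_k=1$ for even $k$ and $w_k=\kappa$ for odd $k$. Define polynomials $u_k$ of degree $k$ by

$$
u_{-1}=0,\qquad u_0=1,\qquad u_{k+1}(g)=\frac{2(w_k-g)}{w_{k+1}}\,u_k(g)-u_{k-1}(g). \tag{6}
$$

The symmetric choice is

$$
p(g)=q(g)=\frac{u_m(g)+u_{m-1}(g)}{u_m(0)+u_{m-1}(0)}, \tag{7}
$$

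so that the weights are the reciprocals of the zeros of $u_m+u_{m-1}$.

The second choice consists of the $2m$ weights

$$
1,\quad\frac1{1+\kappa},\quad\text{and }m-1\text{ pairs }\gamma,\gamma'\text{ with }\frac1\gamma+\frac1{\gamma'}=1+\kappa, \tag{8}
$$

distributed in any way between pre- and post-smoothing. For $\kappa=1$, one may take a single weight equal to $1/2$ and all others equal to $1$.

**The split cycle.** Let $D$ be arbitrary, and write $D=D_1+D_2$ with $D_1,D_2$ nonsingular. Fix $b\in\mathbb C\setminus\{0,1,-1\}$ and put $a:=1-b$. We take $\nu_1=\nu_2=1$, $\alpha_1=\beta_1=1$ and

$$
S_{\rm pre}^{-1}=\operatorname{diag}(aA^{-1},bD_1^{-1}),\qquad S_{\rm post}^{-1}=\operatorname{diag}(aA^{-1},bD_2^{-1}), \tag{9}
$$

together with

$$
H_{\rm pre}:=bI-S_{\rm pre}^{-1}L,\qquad H_{\rm post}:=bI-S_{\rm post}^{-1}L .
$$

One can always choose $D_1$ lower triangular and $D_2$ upper triangular, because every diagonal entry of $D$ is a sum of two nonzero numbers. If $D$ is HPD, halving its diagonal gives $D_2=D_1^*$.

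The next lemma shows when these cycles can precondition the conjugate gradient method.

**Lemma 1.** *Let $L$ be HPD, let $S_{\rm post}=S_{\rm pre}^*$, and let $p=q$ have real coefficients. If all eigenvalues of $E$ are less than $1$, then $M^{-1}$ is HPD.*

*Proof.* We have $LJ_{\rm post}=J_{\rm pre}^*L$. By (1) and (2), the matrix $LE=J_{\rm pre}^*LFLJ_{\rm pre}$ is Hermitian, and so is $M^{-1}=L^{-1}(L-LE)L^{-1}$. Finally, $L^{1/2}M^{-1}L^{1/2}$ is similar to $I-E$, whose eigenvalues are positive. ∎

## 4. New direct method

In Section 6 we prove that the block Jacobi cycles with weights (7) or (8), and all split cycles, satisfy

$$
E+E^{\#}=\rho I\qquad\text{and}\qquad E^2=\rho E \tag{10}
$$

for a known scalar $\rho\ne1$. Here we derive the consequences. The second relation is the one used by LMO.

**Proposition 1.** *Suppose that (10) holds with $\rho\ne1$ on every level. Then GMRES, preconditioned by the K-cycle with at most two inner GMRES steps, returns the exact solution in at most two steps. If $\rho=0$ on every level, then two W-cycles without any acceleration return the exact solution.*

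*Proof.* Suppose the coarse problem is solved exactly. The preconditioned matrix $I-E$ is then annihilated by $(z-1)(z-1+\rho)$, which does not vanish at $z=0$. Hence GMRES terminates in at most two steps. If $\rho=0$, two stationary iterations multiply the error by $E^2=0$. Both claims follow by induction from the coarsest level. ∎

The first relation in (10) gives more. Inserting $E=I-M^{-1}L$ and (4), and multiplying by $L^{-1}$ from the right, we obtain

$$
L^{-1}=\frac1{1-\rho}\Big(M^{-1}-H_{\rm post}\,PM_0^{-1}R\,\widetilde H_{\rm pre}\Big),\qquad \widetilde H_{\rm pre}:=LH_{\rm pre}L^{-1}. \tag{11}
$$

No inverse of $L$ is needed to apply $\widetilde H_{\rm pre}$, since it is the polynomial defining $H_{\rm pre}$ evaluated at $LS_{\rm pre}^{-1}$.

Formula (11) contains two coarse problems, and neither right-hand side depends on the solution of the other. We can therefore send them to the next level together. In Algorithm 2, $\mathbf v$ is a block of columns, and $L$, $P$, $R$, $\rho$ and the smoothers belong to level $j$.

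> **Algorithm 2.** MirrorCycle($j,\mathbf v$)
>
> 1. if $j=\ell$, return $L_\ell^{-1}\mathbf v$
> 2. compute $\mathbf x$ by lines 1–2 of Algorithm 1
> 3. $[\,\mathbf y_1\;\;\mathbf y_2\,]\leftarrow$ MirrorCycle$\big(j+1,\;R\,[\,\mathbf v-L\mathbf x\;\;\;\widetilde H_{\rm pre}\mathbf v\,]\big)$
> 4. $\mathbf x\leftarrow\mathbf x+P\mathbf y_1$
> 5. update $\mathbf x$ by line 4 of Algorithm 1
> 6. return $(\mathbf x-H_{\rm post}P\mathbf y_2)/(1-\rho)$

**Proposition 2.** *Suppose that (10) holds with $\rho\ne1$ on every level, with at most $\nu$ smoothing steps per level. For a vector $\mathbf v$, MirrorCycle$(0,\mathbf v)$ returns $L^{-1}\mathbf v$. It enters level $j$ once, with $2^j$ columns. In total it performs $O(\nu\ell)$ applications of operators to blocks of columns, and it computes no inner products.*

*Proof.* By induction from the coarsest level, line 3 applies $M_0^{-1}$ exactly. After line 5 we thus have $\mathbf x=M^{-1}\mathbf v$, and line 6 is (11). Each call makes one recursive call with twice as many columns, and applies $O(\nu)$ operators. ∎

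The arithmetic work is of the same order as for the K-cycle. The number of consecutive stages, however, is linear in $\ell$ instead of exponential. If each coarsening at least halves the dimension, every block of columns has at most $N$ entries.

## 5. Spectral analysis of $E$

This section concerns the block Jacobi cycle with arbitrary weights. We put $Y:=D^{-1}C$, so that $T=XY$, and $\widetilde T:=YX$. Then

$$
G=\begin{bmatrix}I&X\\ \kappa Y&\kappa I\end{bmatrix}.
$$

### 5.1. Reduction to order two

Let $\mathcal O$ be the algebra of $2\times2$ polynomial matrices in $\lambda$ with even diagonal entries and odd off-diagonal entries. Define $\Phi:\mathcal O\to\mathbb C^{N\times N}$ by

$$
\Phi\begin{bmatrix}z_{11}(\lambda^2)&\lambda z_{12}(\lambda^2)\\ \lambda z_{21}(\lambda^2)&z_{22}(\lambda^2)\end{bmatrix}
:=\begin{bmatrix}z_{11}(T)&z_{12}(T)X\\ z_{21}(\widetilde T)Y&z_{22}(\widetilde T)\end{bmatrix}.
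$$

**Lemma 2.** *The map $\Phi$ is linear and multiplicative, and $\Phi(I)=I$.*

*Proof.* Only multiplicativity needs an argument. Every polynomial $z$ satisfies $Xz(\widetilde T)=z(T)X$ and $Yz(T)=z(\widetilde T)Y$. Hence the first block row of $\Phi(Z)\Phi(Z')$ is

$$
\Big[\,(z_{11}z'_{11})(T)+T\,(z_{12}z'_{21})(T)\qquad (z_{11}z'_{12}+z_{12}z'_{22})(T)\,X\,\Big].
$$

This is the first block row of $\Phi(ZZ')$. The second block row follows by exchanging the roles of $X$ and $Y$. ∎

Consider now the model matrix and its operators,

$$
L(\lambda)=\begin{bmatrix}1&\lambda\\ \lambda&1\end{bmatrix},\quad
G(\lambda)=\begin{bmatrix}1&\lambda\\ \kappa\lambda&\kappa\end{bmatrix},\quad
E^{(c)}(\lambda)=\begin{bmatrix}1&\lambda\\0&0\end{bmatrix},\quad
Q(\lambda)=\begin{bmatrix}0&-\lambda\\0&1\end{bmatrix}.
$$

The map $\Phi$ sends the last three matrices to $G$, $E^{(c)}$ and $Q$. By Lemma 2, it also sends the operators $E(\lambda)$ and $E^{\#}(\lambda)$ of the model matrix to $E$ and $E^{\#}$.

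### 5.2. The mirror identity

Set

$$
t(g):=\frac{(g-1)(g-\kappa)}{\kappa}.
$$

The Cayley–Hamilton theorem gives $t(G(\lambda))=\lambda^2I$. The polynomials $t(g)^k$ and $(g-1)t(g)^k$ have degrees $2k$ and $2k+1$, so together they form a basis of $\mathbb C[g]$. There are therefore unique polynomials $f$ and $h$ with

$$
g\,p(g)\,q(g)=f(t(g))+(g-1)\,h(t(g)). \tag{12}
$$

**Proposition 3.** *The matrix $E(\lambda)$ has eigenvalues $0$ and $f(\lambda^2)$. For every nonsingular $L$ with nonsingular $A$ and $D$,*

$$
E+E^{\#}=\begin{bmatrix}f(T)&0\\0&f(\widetilde T)\end{bmatrix},\qquad EE^{\#}=0. \tag{13}
$$

*Proof.* Let $\mathbf e_0=[1\;\;0]^\top$. Since $E^{(c)}(\lambda)=\mathbf e_0\mathbf e_0^\top G(\lambda)$, we have $\det E(\lambda)=0$ and

$$
\operatorname{tr}E(\lambda)=\mathbf e_0^\top G(\lambda)\,p(G(\lambda))\,q(G(\lambda))\,\mathbf e_0=f(\lambda^2). \tag{14}
$$

The last step uses (12) and $\mathbf e_0^\top(G(\lambda)-I)\mathbf e_0=0$. This proves the first claim.

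For $2\times2$ matrices, the adjugate is $\operatorname{adj}Z=(\operatorname{tr}Z)I-Z$. It is linear, it fixes $I$, and it reverses products. Moreover,

$$
\operatorname{adj}G(\lambda)=(1+\kappa)I-G(\lambda),\qquad \operatorname{adj}E^{(c)}(\lambda)=Q(\lambda).
$$

Applying these rules to (2) gives $\operatorname{adj}E(\lambda)=E^{\#}(\lambda)$. Consequently,

$$
E(\lambda)+E^{\#}(\lambda)=f(\lambda^2)I,\qquad E(\lambda)E^{\#}(\lambda)=\big(\det E(\lambda)\big)I=0 .
$$

Applying $\Phi$ yields (13). ∎

Diagonalizability will follow from a rank count, which applies to both families of cycles.

**Lemma 3.** *Let $E$ and $E^{\#}$ have the forms (2) and (4), and suppose that $E+E^{\#}=\rho I$ with $\rho\ne0$. Then $E$ is diagonalizable, with eigenvalues $0$ and $\rho$ of multiplicities $n$ and $N-n$. In particular, $E^2=\rho E$.*

*Proof.* We have $\operatorname{rank}E\le N-n$ and $\operatorname{rank}(\rho I-E)=\operatorname{rank}E^{\#}\le n$. The eigenspaces for $0$ and $\rho$ thus have dimensions at least $n$ and $N-n$. They intersect trivially, so they span $\mathbb C^N$. ∎

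## 6. Spectral clustering

### 6.1. Block Jacobi smoothing

By Proposition 3, we have to find the weights for which $f$ is constant. For symmetric weights this leads to a polynomial Pell equation, whose solution is classical. Let $U_k$ be the Chebyshev polynomials of the second kind, given by $U_{-1}=0$, $U_0=1$ and $U_{k+1}=2xU_k-U_{k-1}$.

**Lemma 4.** *Let $y,z\in\mathbb C[x]$ with $\deg y=m\ge0$ and $\deg z<m$, where $\deg0=-\infty$. Then $y^2-2xyz+z^2$ is constant if and only if $(y,z)=c\,(U_m,U_{m-1})$ for some $c\in\mathbb C$. The constant is then $c^2$.*

*Proof.* The case $m=0$ is clear, so let $m\ge1$ and put $\tilde y:=2xz-y$. Then

$$
y^2-2xyz+z^2=z^2-y\tilde y=z^2-2xz\tilde y+\tilde y^2 .
$$

The expression is thus unchanged by $(y,z)\mapsto(z,\tilde y)$. This map sends $(U_m,U_{m-1})$ to $(U_{m-1},U_{m-2})$, which proves sufficiency and gives the value $c^2$.

Conversely, suppose the expression is constant. Then $\deg(y\tilde y)\le2m-2$, so $\deg\tilde y\le m-2$. From $2xz=y+\tilde y$ we get $\deg z=m-1$. By induction, $(z,\tilde y)=c\,(U_{m-1},U_{m-2})$, and hence $y=2xz-\tilde y=cU_m$. ∎

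**Proposition 4.** *Let $p=q$ have degree $m\ge1$. Then $f$ is constant if and only if $p$ is given by (7). The weights are then real and positive, and $f$ equals*

$$
\rho_m(\kappa):=\begin{cases}\big(m+1+m/\kappa\big)^{-2},&m\text{ even},\\[2pt] \big(m+(m+1)/\kappa\big)^{-2},&m\text{ odd}.\end{cases} \tag{15}
$$

*For $\kappa=1$, the weights are those in (3).*

*Proof.* The matrix $L(\lambda)G(\lambda)$ is symmetric, so $L(\lambda)p(G(\lambda))=p(G(\lambda))^\top L(\lambda)$. Also, $\mathbf e_0^\top G(\lambda)=\mathbf e_0^\top L(\lambda)$. Hence (14) becomes

$$
f(\lambda^2)=\mathbf s^\top L(\lambda)\,\mathbf s,\qquad \mathbf s:=p(G(\lambda))\,\mathbf e_0 .
$$

Let $\mathbf e_k=[1\;\;0]^\top$ for even $k$ and $\mathbf e_k=[0\;\;1]^\top$ for odd $k$, and put $x=-\lambda$. Then $(w_kI-G(\lambda))\mathbf e_k=w_{k+1}x\,\mathbf e_{k+1}$. By (6) and induction,

$$
u_k(G(\lambda))\,\mathbf e_0=U_k(x)\,\mathbf e_k .
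$$

Expand $p=\sum_{k=0}^mc_ku_k$, where $c_m\ne0$. Then $\mathbf s=y\,\mathbf e_m+z\,\mathbf e_{m-1}$, where $y$ is the sum of the terms $c_kU_k(x)$ with $k\equiv m\pmod 2$ and $z$ is the sum of the others. Thus $\deg y=m>\deg z$, and

$$
f(\lambda^2)=y^2-2xyz+z^2 .
$$

By Lemma 4, $f$ is constant exactly when $p=c\,(u_m+u_{m-1})$, and then $f=c^2$. The recurrence (6) gives $u_k(0)=(k+1)/w_k$. The condition $p(0)=1$ therefore yields (7) and (15).

To prove positivity, let $g$ be a zero of $u_m+u_{m-1}$ and put $\xi_k:=w_ku_k(g)$. Then $\xi_{-1}=0$, $\xi_0=1$ and $\xi_m=-(w_m/w_{m-1})\xi_{m-1}$. Moreover, (6) reads

$$
2\xi_k-\xi_{k-1}-\xi_{k+1}=\frac{2g}{w_k}\,\xi_k,\qquad 0\le k<m .
$$

Multiplying by $\overline{\xi_k}$ and summing, we find

$$
|\xi_0|^2+\sum_{k=1}^{m-1}|\xi_k-\xi_{k-1}|^2+\Big(1+\frac{w_m}{w_{m-1}}\Big)|\xi_{m-1}|^2=2g\sum_{k=0}^{m-1}\frac{|\xi_k|^2}{w_k}.
$$

Hence $g>0$.

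Finally, let $\kappa=1$. Then $u_k(g)=U_k(1-g)$, and

$$
(U_m+U_{m-1})(\cos\theta)=\frac{\sin\big((2m+1)\theta/2\big)}{\sin(\theta/2)} .
$$

This vanishes at $\theta=2\pi i/(2m+1)$ for $i=1,\dots,m$, which gives (3). ∎

Without symmetry, the nonzero eigenvalue can be removed altogether.

**Proposition 5.** *We have $f=0$ if and only if the weights are of the form (8) for some $m\ge1$.*

*Proof.* By (12), $f=0$ means that $g\,p(g)q(g)=(g-1)h(t(g))$ for some polynomial $h$. Since $t(0)=1$, this forces $h(1)=0$. As $t(g)-1=g(g-1-\kappa)/\kappa$, the condition is equivalent to

$$
p(g)q(g)=(g-1)(g-1-\kappa)\,\tilde h(t(g))
$$

for some polynomial $\tilde h$. Up to a constant, $\tilde h(t(g))$ is a product of factors $t(g)-t_0$. The two zeros of such a factor sum to $1+\kappa$, and every pair with this sum arises from some $t_0$. The claim follows because the zeros of $pq$ are the reciprocals of the weights. ∎

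We can now state the main result.

**Theorem 1.** *Fix $\kappa>0$ and nonzero weights, with $\nu=\nu_1+\nu_2\ge1$. For the block Jacobi cycle, the following are equivalent.*

1. *Some finite set contains the eigenvalues of $E$ for all the matrices $L(\lambda)$ with $0<\lambda<1$.*
2. *The number $\nu=2m$ is even, and $g\,p(g)q(g)=h(1)+(g-1)h(t(g))$ for a polynomial $h$ of degree $m$.*
3. *There is $\rho\in\mathbb C$ such that*
$$
E+E^{\#}=\rho I\qquad\text{and}\qquad E^2=\rho E
$$
*for every nonsingular $L$ with nonsingular $A$ and $D$.*

*In this case $\rho=h(1)$. If $\rho\ne0$, then $E$ is diagonalizable, with eigenvalues $0$ and $\rho$ of multiplicities $n$ and $N-n$. Moreover, the following hold for every $m\ge1$.*

*(a) The only symmetric weights with $\nu=2m$ that satisfy these conditions are those of (7). They are positive, $\rho=\rho_m(\kappa)$, and $M^{-1}$ is HPD whenever $L$ is. As $\kappa$ runs through $(0,1]$, $\rho$ takes every value in $(0,(2m+1)^{-2}]$.*

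*(b) The conditions hold with $\nu=2m$ and $\rho=0$ exactly for the weights (8). Then $E^2=0$, and $1$ is the only eigenvalue of $M^{-1}L$.*

*In cases (a) and (b), the K-cycle and Algorithm 2 are direct on every hierarchy with nonsingular diagonal blocks.*

*Proof.* Assume statement 1. By Proposition 3, $f$ takes finitely many values on $(0,1)$, so it is constant. Setting $g=0$ in (12) shows that this constant is $h(1)$. Comparing degrees gives $\nu+1=2\deg h+1$. This is statement 2.

Assume statement 2. By the uniqueness in (12), $f$ is the constant $\rho:=h(1)$. Then (13) gives $E+E^{\#}=\rho I$ and $E(\rho I-E)=0$, which is statement 3. Statement 3 implies statement 1 with the set $\{0,\rho\}$.

The claim about diagonalizability is Lemma 3. Part (a) follows from Proposition 4 and Lemma 1, since $0<\rho_m(\kappa)<1$. The range of $\rho_m$ is read off from (15). Part (b) is Proposition 5. The last assertion follows from Propositions 1 and 2. ∎

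The theorem of LMO is contained in part (a) with $\kappa=1$. Smaller values of $\rho$ in part (a) move the smoother toward the singular smoother $F$. Part (b) reaches $\rho=0$ without changing the smoother, but it gives up symmetric weights.

### 6.2. Smoothing without the inverse of $D$

For the split cycle, the matrices $D_1$ and $D_2$ need not commute, and the reduction of Section 5.1 is not available. The mirror identity nevertheless survives.

**Theorem 2.** *Let $L$ and $A$ be nonsingular and let $D$ be arbitrary. For every splitting $D=D_1+D_2$ into nonsingular matrices and every $b\notin\{0,1,-1\}$, the split cycle satisfies*

$$
E+E^{\#}=b^2I .
$$

*The operator $E$ is diagonalizable, with eigenvalues $0$ and $b^2$ of multiplicities $n$ and $N-n$. If $L$ is HPD, $D_2=D_1^*$ and $0<b<1$, then $M^{-1}$ is HPD. With split cycles on all levels, the K-cycle and Algorithm 2 are direct on every hierarchy.*

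*Proof.* Write $G_1=S_{\rm pre}^{-1}L$ and $G_2=S_{\rm post}^{-1}L$. Using $Q=I-E^{(c)}$ and $a=1-b$, we expand

$$
\begin{aligned}
E+E^{\#}-b^2I&=(I-G_2)E^{(c)}(I-G_1)+(bI-G_2)(I-E^{(c)})(bI-G_1)-b^2I\\
&=G_2G_1-b(G_1+G_2)+(1-b^2)E^{(c)}-a\big(G_2E^{(c)}+E^{(c)}G_1\big).
\end{aligned}
$$

Since $E^{(c)}=FL$, this equals $ZL$ with

$$
Z=S_{\rm post}^{-1}LS_{\rm pre}^{-1}-b\big(S_{\rm pre}^{-1}+S_{\rm post}^{-1}\big)+(1-b^2)F-a\big(S_{\rm post}^{-1}LF+FLS_{\rm pre}^{-1}\big).
$$

By (9), the blocks of $Z$ are

$$
\begin{aligned}
Z_{11}&=(a^2-2ab+1-b^2-2a^2)A^{-1}=\big(1-(a+b)^2\big)A^{-1}=0,\\
Z_{12}&=ab\,A^{-1}BD_1^{-1}-ab\,A^{-1}BD_1^{-1}=0,\\
Z_{21}&=ab\,D_2^{-1}CA^{-1}-ab\,D_2^{-1}CA^{-1}=0,\\
Z_{22}&=b^2D_2^{-1}(D-D_1-D_2)D_1^{-1}=0 .
\end{aligned}
$$

This proves the identity. The remaining claims follow from Lemmas 3 and 1 and from Propositions 1 and 2, since $b^2\notin\{0,1\}$. ∎

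The choice $D_1=D_2=D/2$ and $b=1/3$ recovers the method of LMO for $m=1$. With triangular $D_1$ and $D_2$, the same spectrum $\{0,1/9\}$ is obtained from one forward and one backward substitution on the coarse block.

**Remark 1.** The rows of any nonsingular matrix can be permuted so that all leading principal minors are nonzero. Schur complements inherit this property, so a hierarchy then exists for any choice of block sizes. Theorem 2 therefore applies, after pivoting, to every nonsingular matrix of order at least two.

## 7. Cost of a direct cycle

Algorithm 2 has the shape of a V-cycle, but it doubles the number of right-hand sides on each level. We now examine whether the doubling can be avoided.

### 7.1. A single coarse problem

In this subsection, the smoothers and the transfer operators are arbitrary.

**Proposition 6.** *Let $J_{\rm pre},J_{\rm post}\in\mathbb C^{N\times N}$. There exist $P\in\mathbb C^{N\times n}$, $R\in\mathbb C^{n\times N}$ and a nonsingular $M_0$ with*

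$$
J_{\rm post}\big(I-PM_0^{-1}RL\big)J_{\rm pre}=0
$$

*if and only if $\operatorname{rank}(J_{\rm post}J_{\rm pre})\le n$. In that case one can take $M_0=RLP$.*

*Proof.* The equation says that $J_{\rm post}J_{\rm pre}=J_{\rm post}PM_0^{-1}RLJ_{\rm pre}$, so the rank condition is necessary.

For sufficiency, write $\operatorname{range}J_{\rm pre}=\mathcal U\oplus\mathcal K$ with $\mathcal K=\operatorname{range}J_{\rm pre}\cap\ker J_{\rm post}$. Then $\dim\mathcal U=\operatorname{rank}(J_{\rm post}J_{\rm pre})\le n$. List a basis of $\mathcal U$, then a basis of $\mathcal K$, and complete the list to a basis of $\mathbb C^N$. Let $\Pi$ be the coordinate projection onto the first $n$ vectors.

The projection $I-\Pi$ annihilates $\mathcal U$ and maps $\mathcal K$ into itself, so $J_{\rm post}(I-\Pi)J_{\rm pre}=0$. Factor $\Pi=PW$ with $WP=I_n$, and take $R=WL^{-1}$ and $M_0=RLP=I_n$. ∎

The answer to the question of LMO thus depends on the smoother. Consider first the block Gauss–Seidel smoother

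$$
S=\begin{bmatrix}A&0\\ C&D_1\end{bmatrix}
$$

with any nonsingular $D_1$. It is regular and has the same first block column as $L$. Hence $(I-S^{-1}L)E^{(c)}=0$, and one post-smoothing with weight $1$ makes the ideal cycle direct. This is classical relaxation of the fine unknowns followed by the coarse ones.

For the block Jacobi smoother (5), take $A=D=I_n$ and $B=C=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ with distinct $\lambda_i\in(0,1)$. The eigenvalues of $G$ are the roots of $t(g)=\lambda_i^2$, and these $2n$ numbers are distinct. Therefore $\operatorname{rank}\big(q(G)p(G)\big)\ge2n-\nu$. A direct V-cycle needs $\nu\ge n$ smoothing steps, even if the weights and the transfer operators are tailored to $L$.

### 7.2. Several levels

We return to ideal transfers and allow arbitrary cycling strategies. Fix $\kappa_0,\dots,\kappa_{\ell-1}>0$. Let $P_j$ and $R_j$ be the transfer operators of $L_j$, and let $S_j^{-1}$ be its smoother (5) with $\kappa=\kappa_j$.

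**Definition 1.** A *block Jacobi scheme* is a finite list of instructions acting on vectors. Each vector belongs to a level and is either a *residual* or an *iterate*. The input is a residual on level $0$, and the output is an iterate on level $0$. An instruction does one of the following:

- it forms a linear combination of earlier vectors of one level and one type;
- it applies $L_j$ to an iterate on level $j$, giving a residual;
- it applies $S_j^{-1}$ to a residual on level $j<\ell$, or $L_\ell^{-1}$ to a residual on level $\ell$, giving an iterate;
- it applies $R_j$ to a residual on level $j$, giving a residual on level $j+1$;
- it applies $P_j$ to an iterate on level $j+1$, giving an iterate on level $j$.

The coefficients of the linear combinations may depend in any way on the matrix and the input. The *length* of the scheme is its number of instructions.

The definition covers V-, W- and K-cycles with block Jacobi smoothing and outer Krylov iterations. It also covers Algorithm 2 with block Jacobi smoothing, executed column by column. A bound on the length is needed in what follows, since $N$ steps of GMRES solve any system without a coarse level.

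**Theorem 3.** *For all $\ell,\tau\ge1$ there are a real symmetric positive definite matrix $L$, a hierarchy that halves the dimension at each of its $\ell$ coarsenings, and a vector $\mathbf v$ with the following property. Every block Jacobi scheme of length at most $\tau$ that returns $L^{-1}\mathbf v$ applies $P_{j-1}$ at least $2^j$ times, for each $j=1,\dots,\ell$.*

*Proof.* We first analyze a family of small matrices and then combine them in a direct sum.

*Step 1: model hierarchies.* For $\boldsymbol\lambda=(\lambda_0,\dots,\lambda_{\ell-1})\in(0,1)^\ell$, define

$$
L_\ell=[1],\qquad L_j=\frac1{1-\lambda_j^2}\,L(\lambda_j)\otimes L_{j+1}.
$$

The matrix $L_j$ is symmetric positive definite of order $2^{\ell-j}$. When it is partitioned into halves, its Schur complement is $L_{j+1}$.

Represent each residual $\mathbf r$ on level $j$ by $L_j^{-1}\mathbf r$. The instructions $L_j$ and $L_\ell^{-1}$ then act as identities. The instructions $S_j^{-1}$, $R_j$ and $P_j$ act as

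$$
G(\lambda_j)\otimes I,\qquad[\,0\;\;1\,]\otimes I,\qquad\begin{bmatrix}-\lambda_j\\1\end{bmatrix}\otimes I, \tag{16}
$$

respectively, where $G(\lambda_j)$ is formed with $\kappa_j$.

Fix a scheme of length at most $\tau$ and freeze its coefficients. In this representation, the scheme is a matrix $\mathcal F(\boldsymbol\lambda)$ of order $2^\ell$ that maps the exact solution to the output. It is a linear combination of products of the matrices (16), with one product for each chain of instructions leading from the input to the output.

Let $\mathcal F_j(\boldsymbol\lambda)$ collect the chains that stay on the levels $0,\dots,j-1$. Every other chain passes through one of the $c_j$ instructions that apply $P_{j-1}$. Group these chains by the last such instruction. Each group factors through level $j$, so

$$
\operatorname{rank}\big(\mathcal F(\boldsymbol\lambda)-\mathcal F_j(\boldsymbol\lambda)\big)\le c_j\,2^{\ell-j}. \tag{17}
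$$

*Step 2: choice of the parameters.* Fix a set $\Lambda\subset(0,1)$ with $2^{\ell-1}\tau+1$ elements. We claim that there is $\boldsymbol\lambda\in\Lambda^\ell$ for which $I-\mathcal F_j(\boldsymbol\lambda)$ is nonsingular for all $j\le\ell$.

Consider a chain whose deepest level is $i<\ell$. It reaches level $i$ as a residual and leaves it, or ends there, as an iterate. It therefore applies $S_i^{-1}$ some number $k$ of times, with $1\le k\le\tau$. It never applies $R_i$ or $P_i$. By (16) and the mixed product rule for Kronecker products, its matrix is $W\otimes G(\lambda_i)^k\otimes I$, where $W$ has order $2^i$ and depends only on $\lambda_0,\dots,\lambda_{i-1}$.

It follows that $I-\mathcal F_i=Z_i\otimes I$, where $Z_0=[1]$ and

$$
Z_{i+1}=Z_i\otimes I_2-\sum_{k=1}^{\tau}W_{ik}\otimes G(\lambda_i)^k .
$$

Here $Z_i$ and $W_{ik}$ have order $2^i$ and depend only on $\lambda_0,\dots,\lambda_{i-1}$.

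Suppose these parameters have been chosen so that $Z_i$ is nonsingular. The polynomial

$$
\chi(z):=\det\Big(Z_i-\sum_{k=1}^{\tau}z^kW_{ik}\Big)
$$

satisfies $\chi(0)\ne0$ and has at most $2^i\tau$ zeros. Triangularizing $G(\lambda_i)$ gives $\det Z_{i+1}=\chi(z_1)\chi(z_2)$, where $z_1,z_2$ are the eigenvalues of $G(\lambda_i)$. Each eigenvalue satisfies $(z-1)(z-\kappa_i)=\kappa_i\lambda_i^2$, so each zero of $\chi$ excludes at most one value $\lambda_i\in\Lambda$. Since $|\Lambda|>2^i\tau$, some $\lambda_i\in\Lambda$ makes $Z_{i+1}$ nonsingular. The claim follows by induction.

*Step 3: one matrix for all schemes.* Let $L$ be the direct sum of $2^\ell$ copies of the model matrix $L_0$ for each $\boldsymbol\lambda\in\Lambda^\ell$. On every level, order the fine unknowns of all summands first. All operators of this hierarchy act summand by summand. Choose $\mathbf v$ so that, for each $\boldsymbol\lambda$, the components of $L^{-1}\mathbf v$ in the $2^\ell$ copies are the $2^\ell$ unit vectors.

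Suppose a scheme of length at most $\tau$ returns $L^{-1}\mathbf v$, and freeze the coefficients that it uses for this input. The same coefficients act in every summand. Hence $\mathcal F(\boldsymbol\lambda)=I$ for all $\boldsymbol\lambda\in\Lambda^\ell$. For the parameters found in Step 2, the left-hand side of (17) equals $2^\ell$. Therefore $c_j\ge2^j$. ∎

Algorithm 2 prolongates exactly $2^j$ columns from level $j$. It thus attains the bound on all levels at once.

## 8. Conclusion and future work

The two-point spectrum found by LMO is a consequence of the linear identity $E+E^{\#}=\rho I$. For block Jacobi smoothing, this identity holds for all admissible matrices exactly when the weights cluster the spectrum, and Theorem 1 lists those weights. For one pre- and one post-smoothing, it also holds with triangular solves in place of $D^{-1}$.

The identity makes the two coarse problems independent. For block Jacobi smoothing with ideal transfers, the sequential structure of the K-cycle can therefore be avoided, while its doubling of the coarse problems cannot.

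Our methods still require $A^{-1}$ and exact Schur complements, and we have not analyzed rounding errors. It would be useful to know how the identity degrades under sparse approximations of these operators. We also leave open whether block diagonal smoothers with triangular coarse blocks can cluster the spectrum in cycles with more than one pre- and post-smoothing.
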